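# The span of a balanced memory network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Working memory draws on a vast store of items, yet holds only a few of them at a time. The size of the store in an attractor network has been studied at length. Much less is known about the span, the number of memories that can be active together. The issue is especially sharp in the balanced network of Roudi and Latham, where a memory is stabilized by a constraint on the mean firing rate and neurons need not saturate. This raises two questions. Can one constraint stabilize several memories? If it can, what limits their number? We answer both for the reduced mean field equations of that network, with a stable background state. With an exponential gain function there is no limit: the memories decouple, and every subset of them can be an attractor. With a power law gain function of exponent $\gamma\ge2$, the limit is set by the exponent. Fewer than $\gamma+1$ memories can be active, whatever the coding level, the coupling strength and the relative sizes of the overlaps. For sufficiently sparse codes the span is exactly the largest integer below $\gamma$. At any fixed coding level it grows linearly with $\gamma$, with a slope that we compute and that lies between $2/3$ and $1$. For a broad class of gain functions, we also show that the peak firing rate must grow geometrically with the number of active memories.

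---

People recognize thousands of objects, but can keep only about four in mind at once [1]. A network model of working memory therefore has two capacities. One is the storage capacity, the number of memories that can be retrieved one at a time. The other, which we call the span, is the number that can be active simultaneously.

States with several active memories, or mixture states, were first studied as a nuisance. Amit, Gutfreund and Sompolinsky showed that in the Hopfield model symmetric mixtures of any odd number of patterns are stable at low temperature [2], and Gayrard has constructed large families of asymmetric ones [3]. For sparse patterns and binary neurons, Kimoto and Okada found that the mixtures which coexist with single memories are unions of patterns, and not intersections [4]. The work closest to ours is that of Roudi and Treves [5], who examined symmetric mixtures in threshold-linear networks with regulated activity. For binary patterns, they found stable mixtures of two and three memories only when the code was dense.

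Mixture states have also been put to use, as models of memory for several objects [6, 7]. Other models keep several items alive with short-term synaptic plasticity [8], or stabilize combinations of memories with step-like or saturating nonlinearities [9, 10]. In these accounts each item is held in check by some form of saturation, in either the neurons or the synapses.

The balanced memory network of Roudi and Latham [11] works differently. The balance of excitation and inhibition fixes the mean firing rate [12], so the neurons in a memory can increase their rate only at the expense of the others. Roudi and Latham showed that this can stabilize a memory on the convex part of the gain function while the background also remains stable. Their analysis was for a single active memory, and it is not obvious that it extends to two. Balance restrains the total activity, but seems to do nothing to stop one memory from growing while another shrinks.

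Here we show that it does extend. Random patterns share neurons, and an expansive gain function lets the shared neurons carry much of the activity and support all the active memories together. How many memories can be supported in this way depends on how expansive the gain function is. Our main result is that, for a power law, the greatest possible span equals the exponent to within one item.

## 1 Model

We use the model of [11]. There are $p$ stored patterns, and an excitatory neuron belongs to pattern $\mu$ if $\xi^\mu=1$. The $\xi^\mu$ are independent, equal to 1 with probability $a$ and to 0 otherwise. We take the coding level, $a$, to lie in $(0,1/2)$; the case $a>1/2$ follows by replacing $\xi^\mu$ with $1-\xi^\mu$. Angle brackets denote an average over the $\xi^\mu$.

### 1.1 Mean field equations

The order parameters are the mean excitatory and inhibitory rates, $\nu_E$ and $\nu_I$, and one overlap, $m_\mu$, for each pattern. They evolve according to

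$$
\begin{aligned}
\tau_E\,\dot\nu_E&=\langle F(U)\rangle-\nu_E,\\
\tau_I\,\dot\nu_I&=F_I(h_I)-\nu_I,\\
\tau_E\,\dot m_\mu&=\frac{\langle(\xi^\mu-a)F(U)\rangle}{a(1-a)}-m_\mu,
\end{aligned}\tag{1}
$$

where

$$
U=h_E+\beta\sum_\mu\xi^\mu m_\mu,\qquad h_Q=K^{1/2}(J_{QE}\nu_E+J_{QI}\nu_I+h_{Qex}),\quad Q=E,I.\tag{2}
$$

Here $U$ is the input to an excitatory neuron, $\beta>0$ is the memory strength, and $K$ is the number of connections per neuron. The gain function $F$ is non-negative, nondecreasing and continuously differentiable. As in the reduced equations of [11], it is a fixed function that already includes any smoothing by noise. Our only change is to keep all $p$ overlaps.

When $K\to\infty$, balance pins $\nu_E$ at a value $\nu_0>0$ set by the external input, and the inhibitory equation decouples. An equilibrium is then a solution $(h_E,m_1,\dots,m_p)$ of

$$
\langle F(U)\rangle=\nu_0,\qquad m_\mu=\langle F(U)\mid\xi^\mu=1\rangle-\langle F(U)\mid\xi^\mu=0\rangle.\tag{3}
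$$

### 1.2 Stability and span

Stability depends on how responsive each neuron is, so it is convenient to weight neurons by the slope of the gain function. Let $A=\langle F'(U)\rangle$, assumed positive, and define

$$
\langle f\rangle_w=\frac{\langle F'(U)f\rangle}{A},\qquad w_\mu=\langle\xi^\mu\rangle_w,\qquad
C_{\mu\lambda}=\frac{\beta A}{a(1-a)}\Big(\langle\xi^\mu\xi^\lambda\rangle_w-w_\mu w_\lambda\Big).\tag{4}
$$

In Appendix I we show that, for large $K$, perturbations of the overlaps are governed by $C$ minus the identity. We therefore call an equilibrium *stable* if every eigenvalue of $C$ is less than 1.

In the background state all overlaps vanish and $U=h_0$, where $F(h_0)=\nu_0$. The background is stable when

$$
\beta<\beta_{\max}\equiv1/F'(h_0).
$$

A memory is *active* if its overlap is nonzero. The *span*, $n_{\max}$, is the largest number of active memories in any stable equilibrium, over all $p$ and all $\beta<\beta_{\max}$. We do not assume that the active memories have equal overlaps.

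## 2 Network equilibria

### 2.1 What stability requires of each memory

Pick an active memory $\mu$, let $x=\beta m_\mu$, and let $V=U-x\xi^\mu$ be the input from all other sources. This memory sees the effective gain function

$$
G(t)=\langle F(V+t)\rangle.
$$

Write $A_0=G'(0)$ and $A_1=G'(x)$, so that $A=(1-a)A_0+aA_1$ and $w_\mu=aA_1/A$. Equation (3) becomes

$$
\frac1\beta=\frac{G(x)-G(0)}{x}=\int_0^1G'(sx)\,ds.\tag{5}
$$

The condition $C_{\mu\mu}<1$, which is necessary for stability, becomes

$$
\frac{A_0A_1}{A}=(1-w_\mu)A_1+w_\mu A_0<\frac1\beta.\tag{6}
$$

For a single memory, this is the condition found in [11].

Now suppose that $F'$ is nondecreasing and convex over the range of inputs, by which we mean the interval $[\min U,\max U]$. Then $G'$ has the same properties between 0 and $x$, and Eq. (5) gives

$$
\frac1\beta\le\frac{A_0+A_1}{2}.\tag{7}
$$

This has two consequences. If $x<0$, then $A_0\ge A_1$, and since $a<1/2$ the right hand side is at most $A$. Thus *there are no negative overlaps when $\beta A<1$*. If $x>0$, Eqs. (6) and (7) imply $(w_\mu-\frac12)(A_1-A_0)>0$, so that

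$$
A_1>A_0\qquad\text{and}\qquad w_\mu>\tfrac12.\tag{8}
$$

In words, each memory with a positive overlap must account for more than half of the responsiveness of the whole population. Several memories can do this only by sharing their most responsive neurons.

To measure the cost of sharing, we use a standard entropy inequality. Define

$$
D(w)=w\ln\frac wa+(1-w)\ln\frac{1-w}{1-a},
$$

which is non-negative, and increasing for $w\ge a$. If $y\ge0$ is a function of the $\xi^\mu$ with $\langle y\rangle=1$, then for any $\rho>0$,

$$
\langle y^{1+\rho}\rangle\ \ge\ e^{\rho\langle y\ln y\rangle}\ \ge\ \exp\Big[\rho\sum_\mu D\big(\langle y\xi^\mu\rangle\big)\Big].\tag{9}
$$

The first step is Jensen's inequality under the probability density $y$. The second is Gibbs' inequality, $\langle y\ln y\rangle\ge\langle y\ln\tilde y\rangle$, where $\tilde y$ is the product density with the same marginals as $y$.

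### 2.2 An example: exponential gain

Let $F(h)=e^h$ and $x_\mu=\beta m_\mu$. The balance condition fixes $h_E$, and the firing rate factorizes:

$$
F(U)=\nu_0\prod_\mu\frac{e^{x_\mu\xi^\mu}}{1-a+ae^{x_\mu}}.
$$

Since $F'=F$, we have $A=\nu_0=1/\beta_{\max}$, and the $\xi^\mu$ remain independent under $\langle\cdot\rangle_w$. Consequently $C$ is diagonal, and

$$
m_\mu=\nu_0f(x_\mu),\qquad C_{\mu\mu}=\beta\nu_0f'(x_\mu),\qquad f(x)\equiv\frac{e^x-1}{1-a+ae^x}.\tag{10}
$$

The equations for different memories have decoupled.

A positive solution requires $\beta/\beta_{\max}=b_\infty(x)\equiv x/f(x)$. It is stable when $f-xf'>0$, which is where $b_\infty$ has positive slope. For $x>0$ the function $f$ is first convex and then concave. Thus $f-xf'$, which starts at zero, first decreases and then increases to $1/a$, and has exactly one positive root, $x_*$. It follows that $b_\infty$ falls from 1 to a minimum at $x_*$ and then grows without bound. Negative solutions were excluded in Sec. 2.1, so we have the following.

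**Result 1.** *Let $F(h)=e^h$ and $b_\infty(x_*)<\beta/\beta_{\max}<1$. Then there are exactly $2^p$ stable equilibria, one for each subset of the memories. The overlap of an active memory does not depend on which other memories are active.*

Balance by itself, then, places no limit on the span. A limit must come from the way the gain function falls short of an exponential.

### 2.3 One memory with power law gain

A standard description of neurons driven by fluctuations is the power law [13, 14]

$$
F(h)=([h]^+)^\gamma,\qquad[h]^+=\max(h,0).
$$

We assume $\gamma\ge2$ and write $k=\gamma-1$. In this case $\beta_{\max}=1/(\gamma\nu_0^{k/\gamma})$. Rescaling $(U,\nu_0,\beta)\to(cU,c^\gamma\nu_0,c^{-k}\beta)$ maps equilibria to equilibria and leaves both $C$ and $\beta/\beta_{\max}$ unchanged. The span therefore depends only on $a$ and $\gamma$.

Suppose first that one memory is active, and that the input to neurons outside it is a fraction $\theta\in[0,1)$ of the input to neurons inside it. Define

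$$
\ell(\theta)=\int_0^1\big(s+(1-s)\theta\big)^k ds=\frac{1-\theta^\gamma}{\gamma(1-\theta)},\qquad
b(\theta)=\frac{[a+(1-a)\theta^\gamma]^{k/\gamma}}{\ell(\theta)}.\tag{11}
$$

Equation (3) reduces to $\beta/\beta_{\max}=b(\theta)$, and Eq. (6) to

$$
\frac{\theta^k}{a+(1-a)\theta^k}<\ell(\theta).\tag{12}
$$

In Appendix II we establish three facts. First, there is a $\theta_*\in(0,1)$ such that Eq. (12) holds exactly when $\theta<\theta_*$. Second, $b$ attains its minimum, $b_*<1$, at $\theta_*$. Thus $b_*\beta_{\max}$ is the threshold coupling for a single memory. Third, if we set

$$
\delta=(1-a)\ell(\theta_*),\qquad D_*=D(1-\delta),
$$

then

$$
\kappa(a,\gamma)\equiv\frac{\ln(1/b_*)}{D_*}\le1.\tag{13}
$$

### 2.4 An upper bound on the span

We now show that the coupling required to sustain $n$ memories grows at least geometrically with $n$. Since the stability of the background caps the coupling, it also caps $n$.

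**Result 2.** *Let $F(h)=([h]^+)^\gamma$ with $\gamma\ge2$, and let $\beta<\beta_{\max}$. If a stable equilibrium has $n\ge1$ active memories, then*

$$
\frac{\beta}{\beta_{\max}}\ \ge\ b_*\,e^{(n-1)D_*/\gamma}.\tag{14}
$$

*Consequently, at every coding level,*

$$
n_{\max}<1+\kappa(a,\gamma)\,\gamma\le\gamma+1.\tag{15}
$$

To prove this, note first that $A=\gamma\langle F(U)^{k/\gamma}\rangle\le\gamma\nu_0^{k/\gamma}$ by Jensen's inequality. Hence $\beta A<1$, and no overlap is negative. Label the active memories $1,\dots,n$ so that memory 1 is the weakest. Write $x_\mu=\beta m_\mu$, and let $x=x_1$, $V$, $G$, $A_0$ and $A_1$ refer to memory 1. There are four steps.

*Competition between memories.* Fix $\mu\in\{2,\dots,n\}$ and let $g(t)=\langle F(V-x_\mu\xi^\mu+t)\rangle$. Then $g'(x)$ is the mean slope among neurons that belong to memory 1 but not to memory $\mu$. We claim that

$$
g'(x)\le1/\beta.\tag{16}
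$$

Subtracting the equations for the two overlaps gives

$$
\frac{x_\mu-x}{\beta}=\frac{\langle(\xi^\mu-\xi^1)F(U)\rangle}{a(1-a)}=g(x_\mu)-g(x).
$$

If $x_\mu>x$, the claim follows from the convexity of $g$. If $x_\mu=x$, then $w_\mu=w_1$ by symmetry, and

$$
C_{11}+C_{\mu\mu}-2C_{1\mu}=\frac{\beta\langle F'(U)(\xi^1-\xi^\mu)^2\rangle}{a(1-a)}=2\beta g'(x).
$$

Stability requires the left hand side to be less than 2, which again gives Eq. (16).

*Stability of the weakest memory.* Up to a constant, $G'(t)^{1/k}$ is the $L^k$ norm of $[V+t]^+$. Since $k\ge1$, it is convex in $t$. Let $\vartheta=(A_0/A_1)^{1/k}$, which is less than 1 by Eq. (8). Convexity gives $G'(sx)\le A_1(s+(1-s)\vartheta)^k$ for $0\le s\le1$. Equations (5) and (6) then yield

$$
\frac{\vartheta^k}{a+(1-a)\vartheta^k}=\frac{A_0}{A}<\frac1{\beta A_1}\le\ell(\vartheta).
$$

So $\vartheta$ satisfies Eq. (12). Because $\ell$ is increasing, we conclude that

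$$
\vartheta<\theta_*\qquad\text{and}\qquad\frac1{\beta A_1}\le\ell(\theta_*).\tag{17}
$$

*The cost of the other memories.* Let $y=F'(V+x)/A_1$, which has mean 1. By Eqs. (16) and (17),

$$
\langle y(1-\xi^\mu)\rangle=\frac{(1-a)g'(x)}{A_1}\le\delta,\qquad\mu=2,\dots,n.\tag{18}
$$

Since $1-\delta>a$, each of these memories contributes at least $D_*$ to the sum in Eq. (9). Now define $R(t)=G(t)^{1/\gamma}$, the $L^\gamma$ norm of $[V+t]^+$. Differentiating, and applying Eq. (9) with $\rho=1/k$, we find

$$
R'(x)=\frac{\langle([V+x]^+)^k\rangle}{R(x)^k}=\langle y^{\gamma/k}\rangle^{-k/\gamma}\le e^{-(n-1)D_*/\gamma}.\tag{19}
$$

*Comparison with the background.* Let $\theta=R(0)/R(x)\in[0,1)$. The balance condition reads $\nu_0=R(x)^\gamma[a+(1-a)\theta^\gamma]$. Since $R$ is convex, $(1-\theta)R(x)\le xR'(x)$. Equation (5) therefore gives

$$
\frac1\beta=\frac{(1-\theta^\gamma)R(x)^\gamma}{x}\le\gamma\,\ell(\theta)R(x)^kR'(x).
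$$

Combining these relations, we arrive at

$$
\frac{\beta}{\beta_{\max}}=\beta\gamma\nu_0^{k/\gamma}\ \ge\ \frac{b(\theta)}{R'(x)}\ \ge\ \frac{b_*}{R'(x)}.\tag{20}
$$

Equations (19) and (20) prove Eq. (14). Equation (15) follows from $\beta<\beta_{\max}$ and Eq. (13). ∎

### 2.5 How much of the bound is reached

The simplest states with several active memories are those in which a neuron fires only if it belongs to all of them. These are the analog of the AND states of [4]. Choose any $n$ memories, and set

$$
x_\mu=\frac{\beta\nu_0}{a}\quad\text{for each of them},\qquad h_E=T-\frac{n\beta\nu_0}{a},\qquad T=\Big(\frac{\nu_0}{a^n}\Big)^{1/\gamma},
$$

with all other overlaps zero. Neurons in all $n$ memories receive input $T$. Every other neuron is strictly below threshold if $\beta\nu_0/a>T$, that is, if

$$
\frac{\beta}{\beta_{\max}}>\gamma\,a^{1-n/\gamma}.\tag{21}
$$

The mean rate is then $a^nT^\gamma=\nu_0$ and each chosen overlap is $a^{n-1}T^\gamma=\nu_0/a$, so Eq. (3) holds.

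Under $\langle\cdot\rangle_w$ the chosen $\xi^\mu$ are identically 1 and the rest are independent. The only eigenvalues of $C$ are therefore 0 and $\beta A=a^{n/\gamma}\beta/\beta_{\max}$, so the state is stable whenever the background is. For $n<\gamma$, the right hand side of Eq. (21) tends to zero with $a$. For sparse enough codes, a single value of $\beta$ thus supports the background together with *every* set of fewer than $\gamma$ memories.

This construction and Result 2 prove the first part of our next result. The second part is proved in Appendix III and the third in Appendix IV. We write $\lceil\gamma\rceil$ for the least integer that is not below $\gamma$.

**Result 3.** *Let $F(h)=([h]^+)^\gamma$ with $\gamma\ge2$.*

1. *The largest span over all coding levels is either $\lceil\gamma\rceil-1$ or $\lceil\gamma\rceil$.*
2. *For each $\gamma$ and all sufficiently small $a$, the span is exactly $\lceil\gamma\rceil-1$. For $\gamma=2$ this holds at every coding level.*
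3. *At every fixed coding level, the first bound in Eq. (15) is asymptotically exact. With $X=x_*/2$, where $x_*$ is defined in Sec. 2.2,*

$$
\lim_{\gamma\to\infty}\frac{n_{\max}}{\gamma}=\kappa_\infty(a)\equiv\frac{2\ln(\sinh X/X)}{\ln(\sinh X/X)+X\coth X-1}\ \in\ \Big(\frac23,1\Big).\tag{22}
$$

For example, $a=0.05$ gives $x_*\approx4.19$ and $\kappa_\infty\approx0.72$.

### 2.6 Other gain functions

Real gain functions are not exact power laws. However, Eqs. (8) and (9) hold much more generally, and in Appendix V we use them to prove the following.

**Result 4.** *Consider a stable equilibrium with $n\ge1$ positive overlaps, and suppose that $F'$ is nondecreasing and convex over its range of inputs. Let $\mathcal I$ be the part of that range on which $F>0$.*

1. *If $F'/F$ is nonincreasing on $\mathcal I$, then*

$$
\frac{\max F(U)}{\nu_0}\ \ge\ \frac{\langle F(U)^2\rangle}{\nu_0^2}\ \ge\ [4a(1-a)]^{-n/2}.\tag{23}
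$$

2. *If $(F')^{1/(\gamma-1)}$ is concave on $\mathcal I$ for some $\gamma\ge2$, and the background is stable, then $n<2\gamma$.*

The condition on $F'/F$ holds for power laws, exponentials and logistic functions. The condition in the second part says that the gain function is nowhere more expansive than a power law of exponent $\gamma$.

## 3 Discussion

We asked whether balance can stabilize several memories at once, and what limits their number. It can, and the limit comes from a conflict between two requirements. For the memories to be stable against one another, responsiveness must be concentrated in the neurons they share. With a power law, concentration at a fixed mean rate lowers the effective gain, so a stronger coupling is needed. The background tolerates only so strong a coupling, and Eq. (13) says that the available margin pays for fewer than $\gamma$ additional memories. With an exponential, concentration leaves the mean slope unchanged, and the conflict disappears.

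### 3.1 The size of the span

Exponents measured in visual cortex lie roughly between 2 and 5 [15]. For such values our bound allows only a handful of memories, however large the network and however many patterns it stores. The resemblance to the human span [1] is suggestive, but no more than that. These exponents were not measured during working memory, and our construction approaches the bound only for very sparse codes.

### 3.2 The price in firing rate

Even before the bound is reached, firing rates may become unrealistic. The example in [11] has a logistic gain function with a maximum of 100 Hz, along with $\nu_0\approx1.3$ Hz and $a=0.05$. The slope of that function is convex up to a rate of about 21 Hz, whereas for $n=4$ Eq. (23) calls for more than 35 Hz. In that example, then, no stable state holds four memories with every neuron below 21 Hz, for any value of $\beta$.

The mechanism also has a signature. By Eq. (8), any two active memories must share responsive neurons, and in the states of Sec. 2.5 the shared neurons are the only ones that fire. This is the reverse of the situation for sparse binary networks, where unions are favored [4].

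### 3.3 What remains open

We have not decided whether $n=\lceil\gamma\rceil$ ever occurs. Result 3 excludes it for $\gamma=2$, for small $a$ at fixed $\gamma$, and for large $\gamma$ at fixed $a$. Our upper bound also does not cover $1<\gamma<2$, where $F'$ is not convex.

Finally, all our results concern equilibria of the reduced equations, in which $F$ is fixed. In the full theory of [11], the variance of the quenched noise increases with the second moment of the firing rate. By Eq. (23), that moment grows at least geometrically with $n$. This suggests a steep trade-off between span and storage capacity, whose analysis would require the full equations.

## Appendix I: Stability analysis

Let $\epsilon=K^{-1/2}$, let $J$ be the matrix of the $J_{QR}$, and let $\mathcal T=\mathrm{diag}(\tau_E,\tau_I)$. Using $h_E$ and $h_I$ as variables in place of the mean rates, and linearizing Eq. (1), we obtain

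$$
\epsilon\frac{d}{dt}\begin{pmatrix}\Delta h_E\\ \Delta h_I\end{pmatrix}
=J\mathcal T^{-1}\begin{pmatrix}A\big(\Delta h_E+\beta\sum_\lambda w_\lambda\Delta m_\lambda\big)\\ F_I'\,\Delta h_I\end{pmatrix}+O(\epsilon),\tag{I-1}
$$

$$
\tau_E\frac{d\,\Delta m_\mu}{dt}=\frac{A}{a(1-a)}\Big\langle(\xi^\mu-a)\Big(\Delta h_E+\beta\sum_\lambda\xi^\lambda\Delta m_\lambda\Big)\Big\rangle_w-\Delta m_\mu.\tag{I-2}
$$

We use a standard fact about linear systems of this form [16]. If the fast block $P$ is invertible, then as $\epsilon\to0$ the fast eigenvalues, multiplied by $\epsilon$, converge to those of $P$. The remaining eigenvalues converge to those of the system obtained by setting $\epsilon=0$.

Here $P=J\mathcal T^{-1}\mathrm{diag}(A,F_I')$. Its eigenvalues have negative real parts when $F_I'>0$, $\det J>0$ and $J_{EE}A/\tau_E+J_{II}F_I'/\tau_I<0$. These are the conditions on the balanced state found in [11], and we assume that they hold. Since $J_{II}<0$, the last one is satisfied if inhibition is fast enough.

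Setting $\epsilon=0$ in Eq. (I-1) gives $\Delta h_E=-\beta\sum_\lambda w_\lambda\Delta m_\lambda$. Equation (I-2) then becomes

$$
\tau_E\frac{d\,\Delta m_\mu}{dt}=\sum_\lambda C_{\mu\lambda}\Delta m_\lambda-\Delta m_\mu,
$$

as claimed.

## Appendix II: The threshold for a single memory

*Existence of $\theta_*$.* In terms of $r=\theta^{-k}$, Eq. (12) is

$$
1/\ell<1+a(r-1).\tag{II-1}
$$

By Eq. (11), $1/\ell$ is the harmonic mean, over $s\in(0,1)$, of the functions $(s+(1-s)r^{-1/k})^{-k}$. Each has derivative $(1-s)(sr^{1/k}+1-s)^{-\gamma}$, and so is increasing and strictly concave in $r$. The harmonic mean is concave and increasing in its arguments, so $1/\ell$ is also increasing and strictly concave.

At $r=1$ the function $1/\ell$ has value 1 and slope $1/2>a$, and it is bounded by $\gamma$. The two sides of Eq. (II-1) therefore cross at exactly one $r_*>1$, and the inequality holds exactly when $r>r_*$. We set $\theta_*=r_*^{-1/k}$. Equation (12) also holds, trivially, at $\theta=0$. For any fixed $r>1$ the inequality fails when $a$ is small enough, so $\theta_*\to0$ as $a\to0$.

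*The minimum of $b$.* Using $\gamma(1-\theta)\ell=1-\theta^\gamma$ and $(1-\theta)\ell'=\ell-\theta^k$, we find

$$
(1-\theta)\,\ell\,[a+(1-a)\theta^\gamma]\,\frac{d\ln b}{d\theta}=\theta^k-\ell\,[a+(1-a)\theta^k].
$$

The right hand side is negative for $\theta<\theta_*$ and positive for $\theta_*<\theta<1$. Since $b\to1$ as $\theta\to1$, the minimum is $b_*=b(\theta_*)<1$.

*The bound on $\kappa$.* From here on, $\theta=\theta_*$. Equality in Eq. (12) is equivalent to $a\ell=\theta^k(1-\delta)$. Together with $(1-a)\ell=\delta$, this gives

$$
\delta=\frac{\ell-\theta^k}{1-\theta^k},\qquad D_*=\ln\ell-(1-\delta)k\ln\theta,
$$

and

$$
a+(1-a)\theta^\gamma=\frac{\theta^k(1-\delta+\delta\theta)}{\ell}=\frac{k\theta^k(1-\theta)}{1-\theta^k}.
$$

Writing $\theta=e^{-2u}$, the first and last of these become

$$
\gamma(1-2\delta)=k\coth ku-\coth u,\qquad a+(1-a)\theta^\gamma=e^{-\gamma u}\,\frac{k\sinh u}{\sinh ku}.
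$$

The terms in $\ln\ell$ cancel in the sum $D_*+\ln b_*$, leaving

$$
D_*+\ln b_*=\frac k\gamma\Big[\gamma u(1-2\delta)-\ln\frac{\sinh ku}{k\sinh u}\Big]=\frac k\gamma\big[\phi(ku)-\phi(u)\big],\tag{II-2}
$$

where $\phi(t)=t\coth t-\ln(\sinh t/t)$. Since $\phi'(t)=1/t-t/\sinh^2t>0$ and $k\ge1$, the right hand side is non-negative. This proves Eq. (13).

## Appendix III: Quadratic gain and sparse codes

We keep the notation of Sec. 2.4.

*Quadratic gain.* For $\gamma=2$ we have $\theta_*=a/(1-a)$, $\delta=1/2$ and $b_*=2\sqrt{a(1-a)}$. Suppose that $n\ge2$. By Eq. (18) and the Cauchy–Schwarz inequality, for any active $\mu\ne1$,

$$
\langle y^2\rangle\ge1+\frac{(\langle y\xi^\mu\rangle-a)^2}{a(1-a)}\ge\frac1{4a(1-a)}.
$$

Hence $R'(x)=\langle y^2\rangle^{-1/2}\le b_*$, and Eq. (20) contradicts $\beta<\beta_{\max}$. On the other hand, the single memory state with $\theta$ slightly below $\theta_*$ is stable and has $b(\theta)<1$. So $n_{\max}=1$.

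*Sparse codes.* By Secs. 2.4 and 2.5, we need only exclude $n=\lceil\gamma\rceil$. Suppose that stable states with this $n$, and with $\beta<\beta_{\max}$, exist along a sequence $a\to0$. Along it, $\theta_*\to0$ and $\delta\to1/\gamma$.

Let $T=\max U$ and $\zeta=[T-x]^+/T$. Let $\omega$ be the probability, under the density $y$, that $\xi^\mu=1$ for all $\mu=2,\dots,n$. Then

$$
\omega A_1=\gamma a^{n-1}T^k,\qquad\liminf\omega\ge1-\frac{n-1}{\gamma}>0,\tag{III-1}
$$

where the inequality comes from Eq. (18) and a union bound.

The neurons that belong to memories $2,\dots,n$ but not to memory 1 give $A_0\ge\gamma a^{n-1}(\zeta T)^k=\zeta^k\omega A_1$. By Eq. (17), $\zeta^k\le\theta_*^k/\omega$, so $\zeta\to0$.

Next, $F(U)=[U]^+F'(U)/\gamma$, and $[U]^+\le\zeta T$ when $\xi^1=0$. Also, Eq. (8) gives $(1-a)A_0<aA_1$. Therefore

$$
\nu_0\le\frac T\gamma\big[aA_1+\zeta(1-a)A_0\big]\le\frac{(1+\zeta)a^nT^\gamma}{\omega}.
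$$

Finally, $m_1\le G(x)\le\nu_0/a$, so $\beta=x/m_1\ge a(1-\zeta)T/\nu_0$. Putting these together,

$$
\frac{\beta}{\beta_{\max}}\ge\gamma a(1-\zeta)T\nu_0^{-1/\gamma}\ge\gamma\,a^{1-n/\gamma}(1-\zeta)\Big(\frac{\omega}{1+\zeta}\Big)^{1/\gamma}.\tag{III-2}
$$

If $n>\gamma$, the right hand side diverges. If $n=\gamma$, its lower limit is at least $\gamma^{1-1/\gamma}>1$. Either way, we contradict $\beta<\beta_{\max}$.

## Appendix IV: Large exponents

Let $q(x)=ae^x/(1-a+ae^x)$. In terms of the function $f$ in Eq. (10),

$$
q-a=a(1-a)f,\qquad q(1-q)=a(1-a)f'.
$$

*Upper bound.* Set $\theta=e^{-x/k}$ and let $\gamma\to\infty$. Then $\ell\to\ell_\infty=(1-e^{-x})/x$ and $b\to b_\infty(x)$, locally uniformly in $x>0$. Equation (II-1) tends to $1/\ell_\infty<1-a+ae^x$, which is equivalent to $xf'<f$. Since $f-xf'$ changes sign at its only positive root, $\ln r_*\to x_*$.

At $x_*=2X$ we have $1/\ell_\infty=1-a+ae^{x_*}$, and hence $1-\delta\to q_*\equiv q(x_*)$. Let $L(t)=\coth t-1/t$ and

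$$
H=\ln(\sinh X/X)=\int_0^XL(t)\,dt.
$$

The same equality gives $q_*=(1+L(X))/2$, along with

$$
b_\infty(x_*)=\frac{e^{-x_*}}{\ell_\infty^2}=e^{-2H},\qquad D(q_*)=\ln\ell_\infty+q_*x_*=H+XL(X).
$$

Thus $\kappa(a,\gamma)\to2H/(H+XL(X))=\kappa_\infty$, and Eq. (15) gives $\limsup n_{\max}/\gamma\le\kappa_\infty$.

The Langevin function $L$ is strictly increasing and strictly concave for $t>0$, and vanishes at 0. So $XL(X)/2<H<XL(X)$, which places $\kappa_\infty$ strictly between $2/3$ and 1.

*Lower bound.* Fix $0<c<\kappa_\infty$. By continuity we can choose $x>x_*$ such that, with $q=q(x)$,

$$
b_\infty(x)\,e^{cD(q)}<1.\tag{IV-1}
$$

Let $n=\lfloor c\gamma\rfloor$, and define

$$
S=\sum_{\mu\le n}\xi^\mu,\qquad Y=x(S-nq),\qquad U=1+Y/\gamma.
$$

Put $\nu_0=\langle F(U)\rangle$. Let $m$ be the common value, for $\mu\le n$, of the right hand side of the overlap equation in (3), and put $\beta=x/(\gamma m)$. This is an equilibrium with $n$ active memories. The rescaling of Sec. 2.3 converts it to one with any prescribed $\nu_0$.

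To evaluate averages, we change to the measure $\langle\cdot\rangle_q$ under which $\xi^1,\dots,\xi^n$ are independent with mean $q$. For $j=0,1$ and any function $\psi$,

$$
\big\langle([U]^+)^{\gamma-j}\psi\big\rangle=e^{-nD(q)}\langle W_j\psi\rangle_q,\qquad W_j=([1+Y/\gamma]^+)^{\gamma-j}e^{-Y}.\tag{IV-2}
$$

The function $W_j$ is largest at $Y=-j$, so $0\le W_j\le e$.

Under the new measure, $Z=(S-nq)/\sqrt n$ converges in distribution to a centered Gaussian with variance $q(1-q)$. It is asymptotically independent of any fixed set of the $\xi^\mu$, and it has a bounded fourth moment. A Taylor expansion shows that $W_j-e^{-cx^2Z^2/2}\to0$ in probability.

It follows that $\langle W_0\rangle_q$ and $\langle W_1\rangle_q$ have the same positive limit. Moreover, under either weight, any two of the active $\xi^\mu$ become independent with mean $q$. In particular,

$$
\frac m{\nu_0}\to f(x),\qquad\frac{A}{\gamma\nu_0}\to1,\qquad\beta A\to b_\infty(x),\qquad\nu_0^{-1/\gamma}\to e^{cD(q)}.
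$$

The bounded fourth moment also gives

$$
\langle Z^2\rangle_w\to\frac{q(1-q)}{1+cx^2q(1-q)}<q(1-q).
$$

As for any symmetric mixture [2], $C$ has three kinds of eigenvalue.

- Inactive memories give $\beta A\to b_\infty(x)<1$.
- Differences between two active memories $\mu$ and $\lambda$ give $\beta A\langle\xi^\mu(1-\xi^\lambda)\rangle_w/[a(1-a)]$. This tends to $xf'(x)/f(x)$, which is less than 1 because $x>x_*$.
- The sum of the active memories gives an eigenvalue that is at most $\beta A\langle Z^2\rangle_w/[a(1-a)]$, whose limit is smaller still.

So the state is stable for large $\gamma$. The background is stable too, since by Eq. (IV-1),

$$
\frac\beta{\beta_{\max}}=(\beta\gamma\nu_0)\,\nu_0^{-1/\gamma}\to b_\infty(x)e^{cD(q)}<1.
$$

Hence $\liminf n_{\max}/\gamma\ge c$. Letting $c\to\kappa_\infty$ proves Eq. (22).

## Appendix V: General gain functions

Let $y=F'(U)/A$. By Eq. (8), each of the $n$ memories has $\langle y\xi^\mu\rangle=w_\mu>1/2$.

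*Firing rates.* Let $z=F(U)/\nu_0$. We first check that $y$ and $z$ vanish together. If $F=0$ at some input, then $F'=0$ there, because $F$ is non-negative. Suppose instead that $F'=0$ at an input where $F>0$. The monotonicity of $F'$ and of $F'/F$ would then force $F'=0$ over the whole range, contradicting $A>0$.

Where they are positive, both $y$ and $z/y$ are nondecreasing functions of $U$, so their covariance under $\langle\cdot\rangle_w$ is non-negative:

$$
\langle yz\rangle=\langle y\cdot(z/y)\rangle_w\ge\langle y\rangle_w\langle z/y\rangle_w=\langle y^2\rangle.
$$

The Cauchy–Schwarz inequality then gives $\langle z^2\rangle\ge\langle y^2\rangle$. By Eq. (9) with $\rho=1$,

$$
\langle y^2\rangle\ge e^{nD(1/2)}=[4a(1-a)]^{-n/2}.
$$

Since $\langle z\rangle=1$, we also have $\max z\ge\langle z^2\rangle$. This proves Eq. (23).

*Span.* Let $k=\gamma-1$, and regard $(F')^{\gamma/k}$ as a function of the firing rate $F$. Its one-sided derivative is $\gamma\,d[(F')^{1/k}]/dh$, which is nonincreasing by hypothesis. The function is therefore concave, and by continuity this extends to zero rate if that rate occurs. Jensen's inequality and the balance condition give $\langle F'(U)^{\gamma/k}\rangle\le F'(h_0)^{\gamma/k}$.

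Let $w$ be the smallest of the $n$ values $w_\mu$. By Eq. (9) with $\rho=1/k$,

$$
\frac{F'(h_0)}{A}\ge\langle y^{\gamma/k}\rangle^{k/\gamma}\ge e^{nD(w)/\gamma}.\tag{V-1}
$$

Applying Eq. (7) to the memory with $w_\mu=w$, we also have

$$
\frac1{\beta A}\le\frac12\Big(\frac wa+\frac{1-w}{1-a}\Big)\le e^{2D(w)}.\tag{V-2}
$$

To verify the second inequality, subtract the logarithm of the middle expression from $2D(w)$. The difference is convex in $w$ and vanishes at $w=1/2$. Its derivative there is $2\ln[(1-a)/a]-2(1-2a)>0$, so it is non-negative for all $w\ge1/2$.

Combining Eqs. (V-1) and (V-2) gives $\beta/\beta_{\max}\ge e^{(n/\gamma-2)D(w)}$. Since $D(w)>0$, a stable background requires $n<2\gamma$.
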